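\documentclass{amsart}
\usepackage{amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Constants in Permutation Inequalities]{Permutation Inequalities: The Exact Constant for Averages and a Smaller Constant for Weighted Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $n\geq 2$ real numbers with sum zero, taken in uniformly random order. For every $n$ we find the best constant in the max-averages inequality of Pozdnyakov and Steele, and we find all cases of equality. These constants increase to $\pi^2/6$, which answers in the negative their question whether the constant $4$ is optimal. We also lower the constant in Garsia's maximal inequality for permuted sums with fixed real weights from $80$ to $12/5$, and we extend that inequality to all square arrays with zero row sums. The best constant in Garsia's inequality is at least $1.83$; we do not determine it.
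\end{abstract}

\maketitle

\section{Introduction: Two Questions about Constants}

Fix $n\geq 2$ real numbers $x_1,\ldots,x_n$ with $x_1+\cdots+x_n=0$, and let $\sigma$ be a uniformly distributed permutation of $\{1,\ldots,n\}$. The variables $X_i=x_{\sigma(i)}$ then form a sample without replacement, and we write
$$
S_k=X_1+\cdots+X_k \quad\text{and}\quad B=x_1^2+\cdots+x_n^2 .
$$
Pozdnyakov and Steele (2012) gave a linear algebraic construction of martingales for such samples. With help from Doob's inequality they obtained a bound for the running averages,
\begin{equation}\label{eq:Q1}
E\max_{1\leq k\leq n}(S_k/k)^2\leq C\,\frac{B}{n},
\end{equation}
and a bound for sums with fixed real weights $a_1,\ldots,a_n$,
\begin{equation}\label{eq:Q2}
E\max_{1\leq k\leq n}\Big(\sum_{i=1}^k a_iX_i\Big)^2\leq D\,\frac{B}{n-1}\sum_{i=1}^n a_i^2 .
\end{equation}
They proved \eqref{eq:Q1} with $C=4$, and they singled out the optimality of this value as their leading open problem. They proved \eqref{eq:Q2} with $D=80+4/205$, just above the value $80$ of Garsia (1970). How small can $C$ and $D$ be?

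For $C$ we give a complete answer. The best constant for a given $n$ is
\begin{equation}\label{eq:Cn}
C_n=\frac{1}{n-1}\sum_{k=1}^{n-1}\frac{n-k}{k^2},
\end{equation}
and the best constant that serves for all $n$ is $\pi^2/6$ (Theorem \ref{thm:averages}). For $D$ we show that $12/5$ suffices, even when the products $a_ix_r$ are replaced by any array whose rows sum to zero (Theorem \ref{thm:weights}). No value of $D$ below $1.83$ serves for all $n$.

The first result takes only Section \ref{sec:averages}. The second needs more preparation, which occupies Sections \ref{sec:recursion} through \ref{sec:form}.

\section{Cyclic Shifts and the Maximum of Averages}\label{sec:averages}

We split the event that some average exceeds a level $t$ according to the first time this happens. A cyclic shift argument, of the kind used by Spitzer (1956) and Feller (1971, Section XII.6), shows that being first costs a factor of at least $k$ at time $k$.

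\begin{lemma}\label{lm:cyclic}
For $1\leq k\leq n$ and real $t$ one has
\begin{equation}\label{eq:cyclic}
P\big(S_j\leq jt \text{ for } 1\leq j<k,\ \text{and } S_k>kt\big)\leq \frac1k\,P(S_k>kt).
\end{equation}
\end{lemma}

\begin{proof}
Call $(y_1,\ldots,y_k)$ \emph{good} if $y_1+\cdots+y_j\leq 0$ for $1\leq j<k$ and $y_1+\cdots+y_k>0$. If $y$ and its cyclic shift $(y_{r+1},\ldots,y_k,y_1,\ldots,y_r)$ were both good for some $1\leq r<k$, then both $y_1+\cdots+y_r$ and $y_{r+1}+\cdots+y_k$ would be nonpositive, although their sum is positive. Hence at most one of the $k$ cyclic shifts of a vector is good.

Now consider the $k$ events that a specified shift of $(X_1-t,\ldots,X_k-t)$ is good. They are disjoint, they are contained in $\{S_k>kt\}$, and by exchangeability each has the probability on the left side of \eqref{eq:cyclic}.
\end{proof}

We apply the lemma to the numbers $x_i$ and to the numbers $-x_i$, and we sum over $k$. For $t\geq 0$ and $1\leq m\leq n$ this gives
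\begin{equation}\label{eq:tail}
P\Big(\max_{1\leq k\leq m}|S_k/k|>t\Big)\leq\sum_{k=1}^m\frac1k\,P(|S_k/k|>t).
\end{equation}
Since $EX_1^2=B/n$ and $EX_1X_2=-B/(n(n-1))$, we have
$$
ES_k^2=\frac{k(n-k)}{n(n-1)}B .
$$
If we multiply \eqref{eq:tail} by $2t$ and integrate over $t\geq0$, we therefore find
\begin{equation}\label{eq:partial}
E\max_{1\leq k\leq m}(S_k/k)^2\leq\sum_{k=1}^m\frac{ES_k^2}{k^3}
=\frac{B}{n(n-1)}\sum_{k=1}^m\frac{n-k}{k^2}.
\end{equation}
For $m=n$ this is \eqref{eq:Q1} with the constant $C_n$.

To see that nothing has been lost, take $x=(1,-1,0,\ldots,0)$, so that $B=2$. Let $J$ be the time of the first nonzero draw. Then $S_k=0$ for $k<J$, $|S_J|=1$, and $|S_k|\leq1$ for all $k$, so
\begin{equation}\label{eq:extremal}
\max_{1\leq k\leq n}(S_k/k)^2=J^{-2},\qquad\text{where}\quad P(J=k)=\frac{2(n-k)}{n(n-1)}.
\end{equation}
Thus \eqref{eq:partial} is an equality for $m=n$. By scaling and relabeling, the same holds whenever at most two of the $x_i$ are nonzero.

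If three or more of the $x_i$ are nonzero, then two have the same sign, and we may suppose that $x_1,x_2>0$. Let $0\leq t<\min(x_1,x_2)$. On the event $\{\sigma(1)=1,\ \sigma(2)=2\}$ we have $S_2>2t$, but neither shift of $(X_1-t,X_2-t)$ is good. Hence \eqref{eq:cyclic} is strict for $k=2$ on an interval of values of $t$, and \eqref{eq:partial} is strict for $m=n$.

Finally, for fixed $k$ the ratio $(n-k)/(n-1)$ is nondecreasing in $n$ with limit $1$, so $C_n$ increases to $\sum_{k\geq1}k^{-2}$. We have proved our first main result.

\begin{theorem}[Sharp Max-Averages Inequality]\label{thm:averages}
If $n\geq2$ and the real numbers $x_1,\ldots,x_n$ have sum zero, then
\begin{equation}\label{eq:averages}
\frac1{n!}\sum_\sigma\max_{1\leq k\leq n}\Big\{\frac1k\sum_{i=1}^kx_{\sigma(i)}\Big\}^2\leq\frac{C_n}{n}\sum_{i=1}^nx_i^2,
\end{equation}
where $C_n$ is given by \eqref{eq:Cn}. Equality holds if and only if at most two of the $x_i$ are nonzero. The constants $C_n$ increase to $\pi^2/6$, which is therefore the smallest constant that is valid for all $n$.
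\end{theorem}

The same numbers are extremal for other normalizations. Suppose that $b_k\geq0$ and that $kb_k$ is nonincreasing, and put $u_k=(kb_k)^2$ and $u_{n+1}=0$. Since $u_k=\sum_{m\geq k}(u_m-u_{m+1})$, we have
$$
\max_{1\leq k\leq n}b_k^2S_k^2\leq\sum_{m=1}^n(u_m-u_{m+1})\max_{1\leq k\leq m}(S_k/k)^2,
$$
and \eqref{eq:partial} applies to each summand. For $x=(1,-1,0,\ldots,0)$ the left side is $b_J^2$, whose expectation is given by \eqref{eq:extremal}. Together these facts give the following extension.

\begin{proposition}
If $n\geq2$, the real numbers $x_1,\ldots,x_n$ have sum zero, and $b_1\geq 2b_2\geq\cdots\geq nb_n\geq0$, then
$$
\frac1{n!}\sum_\sigma\max_{1\leq k\leq n}\Big\{b_k\sum_{i=1}^kx_{\sigma(i)}\Big\}^2\leq\frac{1}{n(n-1)}\sum_{k=1}^n(n-k)b_k^2\,\sum_{i=1}^nx_i^2,
$$
with equality for $x=(1,-1,0,\ldots,0)$.
\end{proposition}

The factor $1/k$ in Lemma \ref{lm:cyclic} is a familiar one in fluctuation theory. It also governs the faces of the convex minorant of a walk with exchangeable increments, whose first slope is $\min_k S_k/k$; see Abramson, Pitman, Ross and Uribe Bravo (2011). The nearest relative of \eqref{eq:partial} that we know is due to Soloff, Guntuboyina and Pitman (2018), who found a distribution-free formula for the expected sum of the squares of all $n$ slopes. For centered independent variables that sum grows like $\log n$, so it does not by itself give a bound of the form \eqref{eq:Q1}.

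The proof of \eqref{eq:tail} used only exchangeability. Consequently, for independent, identically distributed $Y_1,Y_2,\ldots$ with mean zero and finite variance, the same integration gives
$$
E\sup_{k\geq1}\Big(\frac{Y_1+\cdots+Y_k}{k}\Big)^2\leq\frac{\pi^2}{6}\,EY_1^2 .
$$
This is also sharp. If $Y_1$ takes each of the values $\pm1$ with probability $p/2$ and is otherwise zero, then $EY_1^2=p$, the left side is at least $p\sum_k(1-p)^{k-1}k^{-2}$, and one can let $p\to0$.

\section{A Backward Recursion and Its Slopes}\label{sec:recursion}

The summands $a_iX_i$ in \eqref{eq:Q2} are not exchangeable, so cyclic shifts are no longer available. We begin instead with a deterministic inequality. For $y\in\mathbb R^n$ put $w_0=0$ and $w_k=y_1+\cdots+y_k$, and for $0\leq i\leq n$ put
$$
U_i=\max_{i\leq k\leq n}(w_k-w_i),\qquad L_i=\max_{i\leq k\leq n}(w_i-w_k),\qquad f_i(y)=U_i-L_i .
$$
These quantities depend only on $y_{i+1},\ldots,y_n$. They satisfy $U_n=L_n=0$ and
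$$
U_{i-1}=\max(U_i+y_i,0),\qquad L_{i-1}=\max(L_i-y_i,0),
$$
so we have $U_{i-1}^2+L_{i-1}^2\leq U_i^2+L_i^2+2y_i^2+2y_if_i(y)$. Summation over $i$ gives
\begin{equation}\label{eq:pathwise}
\Big(\max_{0\leq k\leq n}w_k\Big)^2+\Big(\min_{0\leq k\leq n}w_k\Big)^2\leq2\sum_{i=1}^ny_i^2+2\sum_{i=1}^ny_if_i(y).
\end{equation}

The recursion is that of Lindley (1952), and this use of it is standard for negatively associated variables, as in Matu{\l}a (1992) and Shao (2000). In that setting the last sum in \eqref{eq:pathwise} has nonpositive expectation. When the weights have both signs, negative association is lost, and the sum has to be estimated.

For this we need the slopes of $f_i$. Let $i<j$. We have
$$
f_i(y)=\max_{k\geq i}w_k+\min_{k\geq i}w_k-2w_i,
$$
and a change in $y_j$ translates $w_j,\ldots,w_n$ while it leaves the earlier sums fixed. Thus $f_i$ is a continuous, piecewise linear function of $y_j$. Except at two points or fewer, its derivative is
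$$
\kappa_{ij}(y)=\one\Big\{\max_{j\leq k\leq n}w_k>\max_{i\leq k<j}w_k\Big\}+\one\Big\{\min_{j\leq k\leq n}w_k<\min_{i\leq k<j}w_k\Big\}.
$$

\begin{lemma}\label{lm:slopes}
The slopes take values in $\{0,1,2\}$, and they have two further properties.
\begin{enumerate}
\item[(a)] If $i\leq i'<j$, then $\kappa_{ij}(y)\leq\kappa_{i'j}(y)$.
\item[(b)] If $i<j<m$, and if $y$ and $y'$ agree outside the coordinates $j$ and $m$, then $\kappa_{im}(y')\leq\kappa_{ij}(y)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the set $\{k:i\leq k<j\}$ shrinks as $i$ increases.

For (b) it is enough to show that $\kappa_{im}(y')=2$ implies $\kappa_{ij}(y)\geq1$. Write
$$
\osc_y[p,q]=\max_{p\leq k\leq q}w_k-\min_{p\leq k\leq q}w_k,
$$
and note that this depends only on $y_{p+1},\ldots,y_q$. If $\kappa_{im}(y')=2$, then
\begin{align*}
\osc_y[j,n]\geq\osc_y[m,n]&=\osc_{y'}[m,n]\\
&>\osc_{y'}[i,m-1]\geq\osc_{y'}[i,j-1]=\osc_y[i,j-1].
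\end{align*}
On the other hand, $\kappa_{ij}(y)=0$ would force $\osc_y[j,n]\leq\osc_y[i,j-1]$.
\end{proof}

\section{Exchangeability and a Switching Device}\label{sec:switch}

It costs nothing to work with the general permutation sums of Hoeffding (1951). Let $c=(c_{ir})$ be a real $n\times n$ array with $\sum_rc_{ir}=0$ for every $i$, and put
$$
\xi_i=c_{i\sigma(i)},\qquad W_0=0,\qquad W_k=\xi_1+\cdots+\xi_k,\qquad \|c\|^2=\sum_{i,r}c_{ir}^2 .
$$
Weighted sums are the case $c_{ir}=a_ix_r$. The quantity that we will bound is
$$
\Phi(c)=E\Big[\Big(\max_{0\leq k\leq n}W_k\Big)^2+\Big(\min_{0\leq k\leq n}W_k\Big)^2\Big],
$$
which is at least $E\max_kW_k^2$.

With Lemma \ref{lm:slopes} in mind, we call a symmetric matrix $K$ \emph{admissible} if its diagonal entries equal $2$ and
\begin{align}
0\leq K_{ij}\leq K_{i'j}\leq2&\qquad\text{for } i\leq i'\leq j,\label{eq:A1}\\
K_{im}\leq K_{ij}+1&\qquad\text{for } i\leq j\leq m.\label{eq:A2}
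\end{align}
Principal submatrices and convex combinations of admissible matrices are again admissible.

\begin{lemma}\label{lm:switch}
For $r<s$ let $d^{rs}$ be the vector with coordinates $d_i^{rs}=c_{ir}-c_{is}$. There are admissible matrices $K^{rs}$ such that
\begin{equation}\label{eq:master}
\Phi(c)\leq\frac{2\|c\|^2}{n-1}-\frac1{n^2(n-1)}\sum_{r<s}(d^{rs})^\top K^{rs}d^{rs}.
\end{equation}
\end{lemma}

\begin{proof}
Let $1\leq i\leq n$ and put $g_i(r)=E[f_i(\xi)\mid\sigma(1)=r]$. Since $f_i(\xi)$ depends only on $\sigma(i+1),\ldots,\sigma(n)$, we can exchange the positions $1$ and $i$ to get
\begin{equation}\label{eq:cov}
E[\xi_if_i(\xi)]=E[c_{i\sigma(1)}f_i(\xi)]=\frac1n\sum_rc_{ir}g_i(r)
=\frac1{n^2}\sum_{r<s}d_i^{rs}\{g_i(r)-g_i(s)\}.
\end{equation}
The last step uses the zero row sum.

Now fix $r<s$ and write $d=d^{rs}$. Given $\sigma(1)=r$, the position $j$ with $\sigma(j)=s$ is uniform on $\{2,\ldots,n\}$. If we switch the values $r$ and $s$, we obtain a permutation that is uniform on the set $\{\sigma(1)=s\}$. The switch adds $d_j$ to $\xi_j$. Its only other effect is on $\xi_1$, which does not enter $f_i$. Thus $f_i(\xi)$ is unchanged if $j\leq i$, while for $j>i$ it changes by
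$$
d_j\int_0^1\kappa_{ij}(\xi+ud_je_j)\,du,
$$
where $e_j$ is the $j$th coordinate vector. It follows that
\begin{equation}\label{eq:gdiff}
g_i(s)-g_i(r)=\frac1{n-1}\sum_{j>i}d_jK^{rs}_{ij},
\end{equation}
where for $1\leq i<j\leq n$ we define
$$
K^{rs}_{ij}=\int_0^1E\big[\kappa_{ij}(\xi+ud_je_j)\,\big|\,\sigma(1)=r,\ \sigma(j)=s\big]\,du .
$$
We complete $K^{rs}$ to a symmetric matrix with diagonal entries $2$.

All entries of $K^{rs}$ lie in $[0,2]$. Neither the conditioning event nor the vector $\xi+ud_je_j$ depends on $i$, so \eqref{eq:A1} follows from Lemma \ref{lm:slopes}(a). Condition \eqref{eq:A2} is trivial unless $i<j<m$. In that case, exchanging the values in the positions $j$ and $m$ is a bijection $\sigma\mapsto\sigma'$ from $\{\sigma(1)=r,\ \sigma(j)=s\}$ onto $\{\sigma(1)=r,\ \sigma(m)=s\}$. The vectors
$$
y=\xi(\sigma)+ud_je_j\quad\text{and}\quad y'=\xi(\sigma')+ud_me_m
$$
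agree outside the coordinates $j$ and $m$. We apply Lemma \ref{lm:slopes}(b) and average over $\sigma$ and $u$ to get \eqref{eq:A2}. Hence $K^{rs}$ is admissible.

The zero row sums also give
\begin{equation}\label{eq:dsum}
\sum_{r<s}\sum_{i=1}^n(d_i^{rs})^2=n\|c\|^2 .
\end{equation}
From \eqref{eq:cov}, \eqref{eq:gdiff} and \eqref{eq:dsum} we obtain
\begin{align*}
2\sum_{i=1}^nE[\xi_if_i(\xi)]&=-\frac{2}{n^2(n-1)}\sum_{r<s}\sum_{i<j}d_i^{rs}d_j^{rs}K_{ij}^{rs}\\
&=\frac{2\|c\|^2}{n(n-1)}-\frac1{n^2(n-1)}\sum_{r<s}(d^{rs})^\top K^{rs}d^{rs}.
\end{align*}
Since $2\sum_iE\xi_i^2=2\|c\|^2/n$, the expectation of \eqref{eq:pathwise} with $y=\xi$ is \eqref{eq:master}.
\end{proof}

The uniform interpolation between the two members of an exchangeable pair is borrowed from the zero-bias construction of Goldstein and Reinert (1997). What matters here is that the one position $1$ serves as the partner for every $i$. This is why the monotonicity of the slopes survives the averaging.

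\section{An Inequality for Admissible Matrices}\label{sec:form}

If admissible matrices were positive semidefinite, then \eqref{eq:master} would give $D=2$. They need not be, but their quadratic forms cannot be very negative. As in Motzkin and Straus (1965), we study such a form through the first order conditions at an extremal point of a simplex.

\begin{lemma}\label{lm:form}
For every admissible matrix $K$ and every real vector $d$ one has
$$
-d^\top Kd\leq\frac25\Big(\sum_i|d_i|\Big)^2 .
$$
\end{lemma}

\begin{proof}
Let $\gamma$ be the maximum of $-d^\top Kd$ subject to $\sum_i|d_i|=1$, and let $d$ be a maximizer. By passing to a principal submatrix we may assume that no coordinate of $d$ vanishes, and by a change of sign we may assume that $d_1>0$. If all coordinates are positive, then $\gamma\leq0$, since $K$ has nonnegative entries. We therefore assume that some coordinate is negative, and we let $t+1$ be the first index of such a coordinate.

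Let $\epsilon_i$ be the sign of $d_i$. Near $d$ the constraint is the linear one $\sum_i\epsilon_id_i=1$, so $Kd$ is a multiple of $\epsilon$. The inner product with $d$ identifies the multiple, and we have $-Kd=\gamma\epsilon$. For any vector $q$ with $q^\top\epsilon=1$, the symmetry of $K$ then gives
$$
\gamma=-q^\top Kd=\sum_i|d_i|\,h_i,\qquad\text{where}\quad h_i=-\epsilon_i(Kq)_i .
$$
It suffices to find one such $q$ with $5h_i\leq2$ for all $i$. There are two cases.

First, suppose that $d_i<0$ for all $i>t$, and take $q=(3e_t-2e_{t+1})/5$. By \eqref{eq:A2} and \eqref{eq:A1}, respectively, we have
\begin{align*}
5h_i&=2K_{i,t+1}-3K_{it}\leq2-K_{it}\leq2&&\text{for } i\leq t,\\
5h_i&=3K_{ti}-2K_{t+1,i}\leq K_{ti}\leq2&&\text{for } i>t .
\end{align*}

Otherwise, let $v$ be the first index beyond $t+1$ with $d_v>0$, and take $q=(2e_t-2e_{t+1}+e_v)/5$. Again by \eqref{eq:A2} and \eqref{eq:A1}, respectively, we have
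\begin{align*}
5h_i&=2(K_{i,t+1}-K_{it})-K_{iv}\leq2&&\text{for } i\leq t,\\
5h_i&=2(K_{ti}-K_{t+1,i})+K_{iv}\leq2&&\text{for } t<i<v .
\end{align*}
For $i\geq v$ we do not know the sign $\epsilon_i$, but \eqref{eq:A1} gives $0\leq K_{ti}\leq K_{t+1,i}\leq K_{vi}\leq2$. Hence
$$
-2\leq-K_{t+1,i}\leq2K_{ti}-2K_{t+1,i}+K_{vi}\leq K_{vi}\leq2 .
$$
The middle term is $5(Kq)_i$, so $5|h_i|\leq2$, and the proof is complete.
\end{proof}

\section{Garsia's Inequality for Weights and Arrays}\label{sec:garsia}

By Lemma \ref{lm:form}, Cauchy's inequality, and \eqref{eq:dsum}, the sum in \eqref{eq:master} satisfies
$$
-\sum_{r<s}(d^{rs})^\top K^{rs}d^{rs}\leq\frac{2n}5\sum_{r<s}\sum_{i=1}^n(d_i^{rs})^2=\frac{2n^2}{5}\|c\|^2 .
$$
Thus $\Phi(c)\leq(2+2/5)\|c\|^2/(n-1)$, which is our second main result.

\begin{theorem}[Maximal Inequality for Permuted Arrays]\label{thm:weights}
Let $n\geq2$, and let $(c_{ir})$ be a real $n\times n$ array with $\sum_rc_{ir}=0$ for every $i$. Then
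\begin{equation}\label{eq:arrays}
\frac1{n!}\sum_\sigma\bigg\{\Big(\max_{0\leq k\leq n}\sum_{i=1}^kc_{i\sigma(i)}\Big)^2+\Big(\min_{0\leq k\leq n}\sum_{i=1}^kc_{i\sigma(i)}\Big)^2\bigg\}
\leq\frac{12}{5(n-1)}\sum_{i,r}c_{ir}^2 .
\end{equation}
In particular, for all real $a_1,\ldots,a_n$ and all real $x_1,\ldots,x_n$ with sum zero,
\begin{equation}\label{eq:weights}
\frac1{n!}\sum_\sigma\max_{1\leq k\leq n}\Big|\sum_{i=1}^ka_ix_{\sigma(i)}\Big|^2\leq\frac{12}{5(n-1)}\sum_{i=1}^na_i^2\sum_{i=1}^nx_i^2 .
\end{equation}
\end{theorem}

The smallest constant that we have seen stated for \eqref{eq:weights} with general weights is the $80$ of Garsia (1970, 3.7.20, p.~92). A more demanding comparison comes from the theory of negative association. The variables $X_1,\ldots,X_n$ are negatively associated (Joag-Dev and Proschan (1983)), and centered, negatively associated variables $Z_i$ satisfy
$$
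E\max_k(Z_1+\cdots+Z_k)^2\leq2\sum_iEZ_i^2
$$
(Shao (2000)). If one applies this separately to the positive and the negative parts of the weights, one gets \eqref{eq:Q2} with $D=4$. Theorem \ref{thm:weights} improves on this value as well, and it does not need the product form $c_{ir}=a_ix_r$.

For weights of one sign we claim no improvement. In that case negative association already gives the constant $2$, and for equal weights this constant goes back to Chobanyan (1994); see also Chobanyan and Salehi (2001).

To see how much room is left, let $n$ be even, let half of the $x_i$ equal $1$, and let the others equal $-1$. Take $a_i=1$ for $i\leq m$ and $a_i=0$ for $i>m$. As $n\to\infty$ with $m$ fixed, $B/(n-1)\to1$ and $X_1,\ldots,X_m$ converge in distribution to independent random signs. If we then let $m\to\infty$, Donsker's theorem and Fatou's lemma show that any $D$ that is valid for all $n$ satisfies $D\geq E\sup_{t\leq1}\beta_t^2$, where $\beta$ is standard Brownian motion.

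By scaling, this supremum has the law of $1/T$, where $T$ is the exit time of $\beta$ from $(-1,1)$. Since $Ee^{-\lambda T}=1/\cosh\sqrt{2\lambda}$, we find
\begin{equation}\label{eq:lower}
D\geq\int_0^\infty\frac{d\lambda}{\cosh\sqrt{2\lambda}}=2\sum_{k=0}^\infty\frac{(-1)^k}{(2k+1)^2}=1.8319\ldots.
\end{equation}
The same example shows that the constant $12/5$ in \eqref{eq:arrays} cannot be replaced by anything smaller than
\begin{equation}\label{eq:lower2}
E\Big(\sup_{t\leq1}\beta_t\Big)^2+E\Big(\inf_{t\leq1}\beta_t\Big)^2=2 .
\end{equation}

\section{Weights with Cancellation}

For a nonzero weight vector $a$, put $A_0=0$ and $A_k=a_1+\cdots+a_k$. Pozdnyakov and Steele (2012) measured the cancellation in $a$ by
$$
V_n(a)=\max_{1\leq k\leq n-1}A_k^2\Big/\sum_{i=1}^na_i^2,
$$
a number that lies between $0$ and $n-1$. They showed that \eqref{eq:Q2} holds with $16\{1+2V_n(a)\}$ in place of $D$. Lemma \ref{lm:switch} also gives a bound in terms of $V_n(a)$.

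We may assume that $B>0$. For $c_{ir}=a_ix_r$ we have $d^{rs}=(x_r-x_s)a$, and $\sum_{r<s}(x_r-x_s)^2=nB$. The matrix $K=(nB)^{-1}\sum_{r<s}(x_r-x_s)^2K^{rs}$ is therefore admissible, and \eqref{eq:master} becomes
\begin{equation}\label{eq:rankone}
\Phi(c)\leq\frac{B}{n-1}\Big\{2\sum_{i=1}^na_i^2-\frac1n\,a^\top Ka\Big\}.
\end{equation}
Since $K_{jj}=2$, summation by parts gives
$$
\sum_{i<j}a_iK_{ij}=2A_{j-1}-\rho_j,\qquad\text{where}\quad\rho_j=\sum_{i<j}A_i(K_{i+1,j}-K_{ij}).
$$
By \eqref{eq:A1} the differences in the last sum are nonnegative, and their total is at most $2$. Thus $|\rho_j|\leq2\max_{k<n}|A_k|$, and by Cauchy's inequality
$$
a^\top Ka=\sum_{j=1}^n\big(2a_j^2+4a_jA_{j-1}-2a_j\rho_j\big)=2A_n^2-2\sum_{j=1}^na_j\rho_j\geq-4\sqrt{nV_n(a)}\,\sum_{i=1}^na_i^2 .
$$
We insert this in \eqref{eq:rankone} to get the following bound.

\begin{proposition}\label{prop:cancel}
Let $n\geq2$, let the real numbers $x_1,\ldots,x_n$ have sum zero, let $a\in\mathbb R^n$ be nonzero, and put $c_{ir}=a_ix_r$. Then
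$$
\frac1{n!}\sum_\sigma\max_{1\leq k\leq n}\Big|\sum_{i=1}^ka_ix_{\sigma(i)}\Big|^2\leq\Phi(c)\leq\frac{2+4\sqrt{V_n(a)/n}}{n-1}\sum_{i=1}^na_i^2\sum_{i=1}^nx_i^2 .
$$
\end{proposition}

The numerator tends to $2$ whenever $V_n(a)=o(n)$. As a bound for $\Phi(c)$ this limit is best possible, because the example that gave \eqref{eq:lower2} has $V_n(a)/n=m/n\to0$. For alternating signs one has $V_n(a)=1/n$, and the proposition gives
$$
\frac1{n!}\sum_\sigma\max_{1\leq k\leq n}\Big|\sum_{i=1}^k(-1)^ix_{\sigma(i)}\Big|^2\leq\Big(2+\frac6{n-1}\Big)\sum_{i=1}^nx_i^2 .
$$
The corresponding constant of Pozdnyakov and Steele is $17+16/17$.

\section{Observations and Remaining Problems}

The inequalities \eqref{eq:averages} and \eqref{eq:weights} hold with the same constants when the $x_i$ are vectors with sum zero in a real Hilbert space. One expands in an orthonormal basis, bounds the maximum of a sum by the sum of the maxima, and applies the scalar inequality to each coordinate.

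The main problem that we leave open is the exact value of $D$, which by Theorem \ref{thm:weights} and \eqref{eq:lower} lies between $1.8319\ldots$ and $2.4$. A smaller constant in Lemma \ref{lm:form} is not the way to close this gap, since $2/5$ is best possible there. To see this, split $n=5m$ indices into consecutive blocks of sizes $2m$, $2m$ and $m$, and let $d_i$ equal $1/n$, $-1/n$ and $1/n$ on the three blocks. Let the off-diagonal entries of $K$ be given blockwise by
$$
\begin{pmatrix}0&1&0\\1&1&2\\0&2&2\end{pmatrix},
$$
and put $2$ on the diagonal. Then $K$ is admissible, $\sum_i|d_i|=1$, and $-d^\top Kd\to2/5$ as $m\to\infty$.

Further progress along these lines would have to use more than the admissibility of the matrices $K^{rs}$. One unused resource is the sum of the squared negative parts of $U_i+y_i$ and $L_i-y_i$, which we discarded in \eqref{eq:pathwise}. We do not know whether these terms are enough to bring the constant in \eqref{eq:arrays} down to $2$, or whether the Brownian value in \eqref{eq:lower} is the best constant in \eqref{eq:weights}.

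\end{document}
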